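# Population Games With Task-Level Congestion: How Fast Erlang Clocks Must Run For Pairwise Comparison Dynamics to Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a population game with Erlang clocks, a strategy is a sequence of $m$ tasks, each completed at rate $\lambda$. Pairwise comparison dynamics are known to converge in congestion games for every $\lambda$, provided that each agent is counted on all the resources of its strategy at once. We ask what happens when an agent congests only the resource of its current task, in the large population limit and with nondecreasing Lipschitz costs. The equilibria do not change, and we prove that on every network they attract all trajectories once $\lambda$ exceeds an explicit bound. We then determine the worst-case critical rate for staged networks, in which each resource has the same position in all strategies that use it. In units set by the protocol's sensitivity and the slopes of the costs, it equals $(1+o(1))\,m/(4\pi^2)$ as $m\to\infty$. If only the $l$-th task is congestible, it is zero for $l=1$ and of order $1+\min\{l-1,m-l\}^2/m$ for every other $l$.

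## I. Introduction

Population games describe many anonymous agents who occasionally reconsider their strategies in light of the current payoffs [1]. Kara, Martins and Arcak [2] extended this framework to strategies that consist of $m$ consecutive tasks with exponential durations, so that the times between revisions are Erlang distributed. They proved that pairwise comparison dynamics then converge to the Nash equilibria of any potential game, whatever the rate of the clocks. Their motivating application is road traffic, since congestion games are potential games [3], [4].

### A. Task-Level Congestion

The model in [2] records which task each agent is performing, but the payoffs ignore this information. If a strategy is a route and the tasks are its links, then a driver is counted on every link of the route throughout the trip. We study the same dynamics when a driver congests only the link that it currently occupies.

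The equilibria remain the same. However, the costs that an agent sees on departure now differ from those it will meet, and its decision reaches each link with a different lag. We ask whether convergence survives, and how the answer depends on where the congestion is located.

### B. Contributions And Related Work

Theorem 1 gives an explicit condition for global convergence on any network. Theorems 2 and 3 concern staged networks. They identify the worst-case critical rate, including its leading constant as $m\to\infty$, and its order for every position of the congestion. The first task is the only position at which the unconditional guarantee of [2] survives. Congestion on the last task requires a rate that stays bounded as $m$ grows, whereas congestion in the middle can require a rate proportional to $m$.

That route choice can oscillate when coupled with traffic dynamics is well known [5], [6]. The closest convergence results that we know are those of Como et al. [7] and Como and Maggistro [8], for open networks with nonlinear link dynamics and perturbed best responses. They show by singular perturbation that the flows approach a neighborhood of a perturbed equilibrium, which shrinks as the update rate tends to zero. Our link dynamics are linear, and we obtain exact convergence at explicit rates, with matching counterexamples.

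Fischer and Vöcking [9] give an explicit sufficient condition for convergence when costs are posted periodically and rerouting takes effect at once. Our measure of sensitivity is akin to their smoothness parameter. Park [10] handles delays in switching by progressively lowering the revision rate. Pedroso et al. [11] study evolutionary dynamics in which rewards depend on the distribution of the agents' individual states. To our knowledge, neither the critical rate nor its dependence on position has been determined before.

## II. Overview of the Framework

### A. Strategies, Tasks and Resources

A population of unit mass chooses among strategies $1,\dots,n$, each of which consists of $m\ge2$ tasks. Let $x_{i,l}$ be the mass performing task $l$ of strategy $i$. The extended state $x$ lies in the unit simplex $\mathbb X\subset\mathbb R^{nm}$, and the population state $\bar x$ has entries $\bar x_i=\sum_l x_{i,l}$.

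A *network* assigns to the tasks of each strategy $m$ distinct resources from a finite set. We write $e\in i$ if strategy $i$ uses resource $e$, and $i\triangle j$ for the set of resources used by exactly one of $i$ and $j$. Each resource has a nondecreasing cost $c_e:[0,m]\to\mathbb R$ with Lipschitz constant $L_e$. It is *congestible* if $L_e>0$.

The associated congestion game is
$$\mathcal F_i(\bar x)=-\sum_{e\in i}c_e\Big(\sum_{j\ni e}\bar x_j\Big).$$
Its Nash set $\mathbb{NE}$ consists of the population states at which every strategy in use has maximal payoff. As in [2], we set
$$\mathbb{ENE}:=\{x\in\mathbb X \mid \bar x\in\mathbb{NE},\ x_{i,l}=\bar x_i/m\text{ for all }i,l\}.$$

### B. Pairwise Comparison Protocols

Every task is completed at rate $\lambda>0$. An agent who finishes strategy $i$ when the payoff vector is $p$ switches to $j\ne i$ with probability $\phi_{ij}(p)/\lambda$. Otherwise it starts $i$ again.

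**Definition 1.** A *pairwise comparison (PC) protocol* [12] is a family of Lipschitz functions $\phi_{ij}:\mathbb R^n\to\mathbb R_{\ge0}$ such that $\sum_j\phi_{ij}\le\lambda$, and $\phi_{ij}(p)>0$ exactly when $p_j>p_i$. Its *sensitivity* is the least $\beta$ for which
$$\Big(\sum_j\phi_{ij}(p)\Big)^2\le\beta\sum_j\phi_{ij}(p)(p_j-p_i)\quad\text{for all } i,p.$$

Write $[a]_\pm=\max\{\pm a,0\}$. Lipschitz continuity gives constants $b_{ij}$ with $\phi_{ij}(p)\le b_{ij}[p_j-p_i]_+$. By Cauchy–Schwarz, $\beta\le\max_i\sum_{j\ne i}b_{ij}<\infty$. For instance, the Smith protocol [13], capped so that it defines probabilities,
$$\phi_{ij}(p)=\min\{[p_j-p_i]_+,\ \lambda/(n-1)\},\tag{1}$$
has $\beta\le n-1$. For a fixed protocol, raising $\lambda$ shortens the tasks and lowers the switching probabilities in the same proportion.

## III. Erlang Dynamics With Task-Level Congestion

### A. The Dynamics

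Put $z=mx$. We define the load of a resource and the payoff of a strategy by
$$y_e:=\sum_{(i,l):\ \text{task } l \text{ of } i \text{ uses } e}z_{i,l},\qquad p_i:=-\sum_{e\in i}c_e(y_e).\tag{2}$$
The factor $m$ ensures that $p=\mathcal F(\bar x)$ whenever each strategy's agents are spread evenly over its tasks.

Let $z_l=(z_{1,l},\dots,z_{n,l})$, and measure time in units of $1/\lambda$. The Erlang dynamics of [2] then read
$$\dot z_1=z_m-z_1+u,\qquad \dot z_l=z_{l-1}-z_l\quad(2\le l\le m),\tag{3}$$
where
$$u_i=\sum_j(f_{ji}-f_{ij}),\qquad f_{ij}=z_{i,m}\,\phi_{ij}(p)/\lambda .$$
Our only change to the model is to use (2) in place of $p=\mathcal F(\bar x)$. The vector field is Lipschitz and leaves $\mathbb X$ positively invariant. It approximates the finite population process on bounded time intervals [14]. All our results concern (2)–(3).

### B. Preparation for the Stability Analysis

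The linear system obtained from (3) by setting $u=0$ drives the differences $z_l-z_{l'}$ to zero exponentially. Since $\sum_iu_i=0$, the masses $\mu_l:=\sum_iz_{i,l}$ obey this linear system, so $\mu_l(t)\to1$.

Define the switching probabilities and the rate of payoff gain by
$$s_i:=\sum_j\phi_{ij}(p)/\lambda,\qquad P:=p^Tu=\sum_{i,j}f_{ij}(p_j-p_i)\ge0 .$$
Definition 1 and Cauchy–Schwarz give
$$\sum_iz_{i,m}s_i^2\le\frac\beta\lambda P,\qquad\Big(\sum_{i,j}f_{ij}\Big)^2\le\frac{\mu_m\beta}\lambda P.\tag{4}$$
At a state with $z_1=\dots=z_m$, we have $P=0$ if and only if $\bar x\in\mathbb{NE}$. Hence the set of rest points is $\mathbb{ENE}$.

**Lemma 1.** *(a) If $\int_0^\infty P\,dt<\infty$, then $x(t)$ converges to the set $\mathbb{ENE}$. (b) If $\bar x(t)$ converges to a point $\bar x^*$, then $z_l(t)\to\bar x^*$ for every $l$.*

*Proof.* Both $P$ and $u$ are Lipschitz in time. In case (a), Barbalat's lemma gives $P\to0$, and (4) gives $u\to0$. In case (b), Barbalat's lemma gives $u=m\dot{\bar x}\to0$. In either case $z_l-\bar x\to0$ for every $l$, which proves (b). In case (a), every limit point has $z_1=\dots=z_m$ and $P=0$, so it corresponds to a point of $\mathbb{ENE}$. ∎

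We use two elementary inequalities. If $c$ is nondecreasing and $L$-Lipschitz, with antiderivative $C$, then
$$C(b)-C(a)-c(a)(b-a)\ge\frac1L\int_a^b(c(s)-c(a))c'(s)\,ds=\frac{(c(b)-c(a))^2}{2L}.\tag{5}$$
Next, let $R(k):=|k|(m-|k|)/m\le m/4$. For numbers $g^0,\dots,g^{m-1}$ arranged on a cycle, Cauchy–Schwarz along the two arcs from $k$ to $k'$ yields
$$(g^k-g^{k'})^2\le R(k-k')\sum_{r\in\mathbb Z_m}(g^{r+1}-g^r)^2.\tag{6}$$

## IV. Convergence on Arbitrary Networks

Let $k_e(i)$ be the number of tasks that precede $e$ in strategy $i$, with $k_e(i):=0$ if $e\notin i$. Define
$$\Theta:=\max_{i,j}\sum_eL_e\,R\big(k_e(i)-k_e(j)\big).$$
Our approach is to sum the Beckmann potential [3] over all cyclic shifts of the state.

**Theorem 1.** *For any network and PC protocol, if $\lambda>\beta\Theta/2$, then every trajectory converges to the set $\mathbb{ENE}$.*

*Proof.* Reading task indices modulo $m$, let
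$$y_e^k:=\sum_{i\ni e}z_{i,\,k_e(i)+1-k},\qquad g_e^k:=c_e(y_e^k).$$
Thus $y_e^0=y_e$, and $y_e^k$ is the load that $e$ would carry if all agents advanced by $k$ tasks without switching. By (3),
$$\dot y_e^k=y_e^{k+1}-y_e^k+\sum_{i\ni e:\ k_e(i)=k}u_i .$$
Let $C_e$ be an antiderivative of $c_e$, and set
$$V:=\sum_e\sum_{k\in\mathbb Z_m}C_e(y_e^k),\qquad D:=\sum_{e:\,L_e>0}\frac1{2L_e}\sum_{k\in\mathbb Z_m}(g_e^{k+1}-g_e^k)^2 .$$
Summing (5) around the cycle gives $\sum_{e,k}g_e^k(y_e^{k+1}-y_e^k)\le-D$. Therefore, with $d_i:=\sum_e(g_e^{k_e(i)}-g_e^0)$,
$$\dot V\le-D+\sum_iu_i\sum_{e\in i}g_e^{k_e(i)}=-D-P+\sum_{i,j}f_{ij}(d_j-d_i).$$
By (6) and Cauchy–Schwarz, $|d_j-d_i|\le\sqrt{2\Theta D}$. Together with (4) and $2\sqrt{DP}\le D+P$, this yields
$$\dot V\le-\Big(1-\sqrt{\mu_m\beta\Theta/(2\lambda)}\Big)(D+P).$$
Since $\mu_m\to1$, the first factor in parentheses has a positive limit. As $V$ is bounded, $P$ is integrable and Lemma 1 applies. ∎

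**Corollary 1.** *If congestible resources are used only by first tasks, then every trajectory converges to $\mathbb{ENE}$, for every $\lambda$ and every PC protocol.*

*Proof.* In this case $\Theta=0$. ∎

## V. The Critical Rate For Staged Networks

We now ask how large $\lambda$ really has to be.

**Definition 2.** A network is *staged* if each resource $e$ serves the same task index $l(e)$ in all strategies that use it. For such a network, let
$$\Lambda:=\max_{i,j}\sum_{e\in i\triangle j}L_e .$$

Erlang clocks require all routes to have the same number of tasks, and for an acyclic road network this can always be arranged in a staged way. One orders the nodes topologically, indexes each link by its tail, and fills the skipped indices with cost-free tasks.

Let $r_l:=\min\{l-1,m-l\}$ be the distance from task $l$ to the nearer end of the sequence. Set $\bar\kappa_1:=0$ and
$$\bar\kappa_l:=\min\Big\{3+\frac{r_l^2}{m-1},\ \ \frac m{4\pi^2}+\sqrt m+1\Big\}\qquad(2\le l\le m).\tag{7}$$

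**Theorem 2.** *For any staged network and PC protocol, if*
$$\lambda>\beta\max_{i,j}\sum_{e\in i\triangle j}\bar\kappa_{l(e)}L_e,\tag{8}$$
*then every trajectory converges to the set $\mathbb{ENE}$.*

Let $\kappa_m$ be the infimum of the $\kappa\ge0$ for which $\lambda>\kappa\beta\Lambda$ guarantees this convergence, for all staged networks with $m$ tasks and all PC protocols. Define $\kappa_{m,l}$ in the same way, over the staged networks whose congestible resources all serve task $l$. The next theorem shows that (7) captures the growth of these constants.

**Theorem 3.**

*(i) We have*
$$\lim_{m\to\infty}\frac{\kappa_m}m=\lim_{m\to\infty}\frac{\kappa_{m,\lfloor m/2\rfloor}}m=\frac1{4\pi^2}.$$

*(ii) We have $\kappa_{m,1}=0$. There is an absolute constant $\gamma>0$ such that, for all $2\le l\le m$,*
$$\gamma\Big(1+\frac{r_l^2}m\Big)\le\kappa_{m,l}\le3\Big(1+\frac{r_l^2}m\Big).$$

*The lower bounds come from parallel routes with linear costs, on which $\bar x$ fails to converge to $\mathbb{NE}$ from almost every initial state. Part (i) uses two routes and the protocol (1). Part (ii) uses three routes and a weighted version of (1).*

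We prove Theorems 2 and 3 in Appendices B and C. The intuition for the role of the middle task is as follows. For large $m$, agents who start together stay together for many trips, and an imbalance that repeats once per trip loses only a fraction of about $2\pi^2/m$ per trip. A departing group avoids the route that is crowded by the group half a trip ahead. Half a trip later it crowds the other route, just as the other group is choosing. Each group therefore reinforces the other's imbalance. At the first or last task, a group reacts to its own imbalance and tends to correct it.

The main difficulty is to reach the constant $1/(4\pi^2)$ globally. Theorem 1 gives $1/8$. A two-sided quadratic estimate still loses a factor of two, because it allows the whole population to be available both for joining a resource and for leaving it. We recover this factor from a one-sided inequality, applied at every level of the cost.

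## VI. Examples

Both examples are computed in closed form.

### A. The Wheatstone Network

The congestion example in [2] has five links with slopes $(2.5,\,1.5,\,0.5,\,2.5,\,0.7)$ and $m=3$. Writing $*$ for a cost-free task, we arrange its routes as $(1,*,2)$, $(4,*,5)$ and $(1,3,5)$. Then $\Theta=\frac23(1.5+0.5+0.7)=1.8$, and the protocol (1) has $\beta\le2$. Theorem 1 gives convergence for every $\lambda>1.8$, which includes the value $\lambda=5$ used in [2].

### B. An Oscillation That Route Shares Barely Reveal

Let $m=2l\ge6$. Take two disjoint routes, with cost $c(y)=y$ on task $l$ and no other costs. Set
$$\rho=\cos^l(\pi/l),\qquad K_0=1/\rho-\rho,\qquad\omega=\tan(\pi/l),\qquad w=1+\mathrm i\omega,$$
so that $w^l=-1/\rho$. For $A\in(0,\rho]$, consider the PC protocol
$$\phi_{ij}(p)=\frac{\lambda K_0s}{1-\rho s},\qquad s=\min\{[p_j-p_i]_+,A\}.$$
We claim that $z_{1,k}=(1+q_k)/2$ and $z_{2,k}=(1-q_k)/2$ solve (3) when
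$$q_k(t)=A\operatorname{Re}\big(w^{l-k}\exp(\mathrm i\omega t)\big).$$
We have $|q_k|\le1$, and the equations for $k\ge2$ are immediate. Since $q_m=-\rho q_l$, the costlier route has $z_{i,m}=(1-\rho|q_l|)/2$, so $2u_1=-K_0q_l$. Thus $\dot q_1+q_1=-q_l/\rho=q_m+2u_1$, as required.

Now fix $A<1$ and let $m\to\infty$, so that $\rho\to1$ and $K_0\sim2\pi^2/m$. All switching probabilities are $O(1/m)$. The route share $\bar x_1$ oscillates around its Nash value with amplitude $K_0A/(2m\omega)=O(1/m)$. Yet each bottleneck load swings between $(1-A)/2$ and $(1+A)/2$, and the average cost borne there is $1+A^2/2$ times its equilibrium value.

## VII. Conclusion and Future Directions

When agents congest only the resource that they occupy, convergence under Erlang clocks depends on the clock rate and on the position of the congestion. We gave a sufficient rate for all networks. For staged networks, we found the leading constant of the worst-case critical rate and its order at every position.

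We have not determined the leading constant when a resource may occupy different positions in different strategies. The limit of $\kappa_{m,l}/m$ as $l/m\to a\in(0,1)\setminus\{1/2\}$ also remains open. Another natural extension is to let the completion rate of a task depend on its load.

## Appendix

### A. Auxiliary Notation and Estimates

Let $\tau_k$ be a sum of $k$ independent exponential variables of rate one, with $\tau_0=0$, and put $M=m-1$. For a bounded integrand that may depend on $\tau_k$, write $\langle F\rangle:=\mathbb E\int_0^TF\,dt$. The relation $X\preceq Y$ means that $X-Y$ is bounded above uniformly in $T$. Signals are extended by zero to negative times. Shifting $t$ by $\tau_k$ changes $\langle F\rangle$ by at most $2k\sup|F|$, so such shifts preserve $\preceq$. Define
$$\mathcal E(h):=\tfrac12\big\langle(h(t+\tau_M)-h(t))^2\big\rangle,\qquad B:=m/\pi^2+4 .$$

**Lemma 2.** *Let $1\le l\le m$ and $\tau=\tau_{l-1}$. For measurable $h:[0,\infty)\to[-1,1]$,*
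$$\big\langle(\mathbb E h(t+\tau)-h(t))^2\big\rangle\preceq4\,(3+r_l^2/M)\,\mathcal E(h),\tag{9}$$
$$\big\langle[h(t)-h(t+\tau)]_+^2\big\rangle\preceq B\,\mathcal E(h),\tag{10}$$
*with additive constants that depend only on $m$.*

*Proof.* Replace $h$ by $h\mathbf 1_{[0,T]}$ and integrate over $\mathbb R$. This changes each expression by an amount bounded in terms of $m$. It thus suffices to prove the exact inequalities for real $h\in L^2(\mathbb R)$.

At frequency $\omega$, put $\theta=\arctan\omega$ and $\zeta=(1-\mathrm i\omega)^{-1}=\cos\theta\exp(\mathrm i\theta)$. By Plancherel's theorem,
$$\tfrac12\mathbb E\|h(\cdot+\tau_k)-h\|_2^2=\int\psi_k|\hat h|^2d\omega,\qquad\psi_k:=1-\operatorname{Re}\zeta^k=1-\cos^k\theta\cos k\theta .$$
We use $\cos b\le\exp(-b^2/2)$ for $|b|\le\pi/2$, and $(1-\exp(-b))^{-1}\le1+1/b$ for $b>0$.

These give $1/\psi_M\le1+2/(M\theta^2)$. Since $|\zeta|\le1$ and $|1-\zeta|\le|\theta|$, we also have
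$$|1-\zeta^{l-1}|\le|1-\zeta^M|+|1-\zeta^{r_l}|\le\sqrt{2\psi_M}+\min\{2,r_l|\theta|\}.$$
Hence $|1-\zeta^{l-1}|^2/\psi_M\le4+2(4+2r_l^2/M)$, which proves (9).

For (10), split $h=h^{\rm lo}+h^{\rm hi}$, where $h^{\rm lo}$ contains the frequencies with $M|\theta|\le\pi/2$. At these frequencies, $\psi_{l-1}\le\psi_M$. At all others,
$$\psi_M\ge1-\exp(-2\pi^2/m),\tag{11}$$
as three cases show:

- If $\pi/2\le M|\theta|\le3\pi/2$, then $\psi_M\ge1$.
- If $M|\theta|\ge2\pi$, then $\cos^M\theta\le\exp(-2\pi^2/M)$.
- If $M|\theta|=2\pi-b$ with $0\le b\le\pi/2$, then Cauchy–Schwarz gives
$$\cos^M\theta\cos b\le\exp\Big(-\frac{(2\pi-b)^2}{2M}-\frac{b^2}2\Big)\le\exp\Big(-\frac{2\pi^2}{M+1}\Big).$$

Pointwise, we have
$$[h(t)-h(t+\tau)]_+\le[h^{\rm hi}(t)]_++[h^{\rm hi}(t+\tau)]_-+|h^{\rm lo}(t)-h^{\rm lo}(t+\tau)|.$$
Take $L^2$ norms in $t$ and $\tau$. The first two norms on the right sum to at most $\sqrt2\|h^{\rm hi}\|_2$. By (11), the norm of the left side is therefore at most
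$$\sqrt{(m/\pi^2+2)\,\mathcal E(h^{\rm hi})}+\sqrt{2\,\mathcal E(h^{\rm lo})}\le\sqrt{B\,\mathcal E(h)},$$
where we used $\mathcal E(h)=\mathcal E(h^{\rm hi})+\mathcal E(h^{\rm lo})$. ∎

### B. Proof of Theorem 2

We first prove a dissipation inequality for a single resource.

**Proposition 1.** *Let $a:[0,\infty)\to[0,1]^m$ satisfy $\dot a_1=a_m-a_1+v$ and $\dot a_k=a_{k-1}-a_k$ for $k\ge2$. Suppose that $v$ and $\sigma\ge0$ are bounded and continuous, with*
$$[v]_+^2\le(1-a_m)\sigma,\qquad[v]_-^2\le a_m\sigma.\tag{12}$$
*Then, for every $l$ and every nondecreasing $1$-Lipschitz $c:[0,1]\to\mathbb R$,*
$$-\langle c(a_l)v\rangle\preceq\bar\kappa_l\langle\sigma\rangle .$$

*Proof.* Since $v=\frac d{dt}\sum_ka_k$ has bounded integrals, we may assume that $c(0)=0$. Write $y=a_l$, $g=c(y)$, $\tau=\tau_{l-1}$, and
$$Y:=y(t+\tau),\qquad\delta:=g(t+\tau)-g(t).$$
Note that $0\le g\le1$, $|\delta|\le1$ and $v^2\le\sigma$.

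*Step 1: Dissipation.* This step is a multiplier argument of Zames–Falb type [15]. By variation of constants, up to errors of size $O(\exp(-t/2))$,
$$a_k(t)=\mathbb E(a_m+v)(t-\tau_k),\qquad a_k(t)=\mathbb Ea_{k'}(t-\tau_{k-k'})\quad(k'\le k).\tag{13}$$
Hence, up to an error of the same size,
$$\mathbb Ev(t-\tau)=\dot y(t)+y(t)-\mathbb Ey(t-\tau_M).$$
Multiply by $g(t)$ and integrate. The integral of $g\dot y$ is bounded, and (5) gives
$$g(t)\big(y(t)-y(t-\tau_M)\big)\ge C(y(t))-C(y(t-\tau_M))+\tfrac12\big(g(t)-g(t-\tau_M)\big)^2 .$$
After shifting time, we obtain $\mathcal E(g)\preceq\langle v(t)g(t+\tau)\rangle$, that is,
$$-\langle gv\rangle\preceq\langle v\delta\rangle-\mathcal E(g).\tag{14}$$

If $l=1$, then $\delta=0$ and we are done. Otherwise, apply $v\,\mathbb E\delta\le A\sigma+(\mathbb E\delta)^2/(4A)$ with $A=3+r_l^2/M$. By (9) and (14), this proves the claim with the first entry of (7). It remains to obtain the second.

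*Step 2: A one-sided estimate.* For $\alpha\in[0,1]$, let $h_\alpha=|g-c(\alpha)|$. Then $\mathcal E(h_\alpha)\le\mathcal E(g)$.

If $\delta>0$ and $\alpha\ge Y$, then $g(t)<g(t+\tau)\le c(\alpha)$. If $\delta<0$ and $\alpha\le Y$, then $g(t)>g(t+\tau)\ge c(\alpha)$. In both cases, $h_\alpha(t)-h_\alpha(t+\tau)=|\delta|$. Therefore
$$(1-Y)[\delta]_+^2+Y[\delta]_-^2\le\int_0^1[h_\alpha(t)-h_\alpha(t+\tau)]_+^2\,d\alpha .$$
Applying (10) to each $h_\alpha$, and separately to $\pm g$, we get
$$\big\langle(1-Y)[\delta]_+^2+Y[\delta]_-^2\big\rangle\preceq B\mathcal E(g),\qquad\langle\delta^2\rangle\preceq2B\mathcal E(g).\tag{15}$$

*Step 3: Comparing $Y$ with $a_m$.* Let $\bar a$ be the mean of the $a_k$, and let $W=\sum_{k\in\mathbb Z_m}(a_k-a_{k-1})^2$. By (6), $|a_1-\bar a|\le\sqrt{mW}/2$. Thus
$$\frac d{dt}\sum_k(a_k-\bar a)^2=-W+2(a_1-\bar a)v\le-\frac W2+\frac{m\sigma}2,$$
which gives $\langle W\rangle\preceq m\langle\sigma\rangle$.

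For $k\ge2$, we have $a_{k-1}^2-a_k^2=(a_k-a_{k-1})^2+\frac d{dt}a_k^2$. Shifting time, expanding the square and using (13), we find
$$\langle(Y-a_1)^2\rangle\preceq\big\langle(a_l(t)-a_1(t-\tau))^2\big\rangle\preceq\langle a_1^2-a_l^2\rangle\preceq\sum_{k=2}^l\langle(a_k-a_{k-1})^2\rangle .$$
Since $(a_1-a_m)^2$ is a further term of $W$, it follows that
$$\langle(Y-a_m)^2\rangle\preceq2\langle W\rangle\preceq2m\langle\sigma\rangle.\tag{16}$$

*Step 4: Conclusion.* For any $A,\eta>0$, (12) and $|\delta|\le1$ imply
$$\begin{aligned}v\delta&\le A\sigma+\frac1{4A}\Big((1-a_m)[\delta]_+^2+a_m[\delta]_-^2\Big)\\&\le A\sigma+\frac1{4A}\Big((1-Y)[\delta]_+^2+Y[\delta]_-^2+\frac\eta2\delta^2+\frac{(Y-a_m)^2}{2\eta}\Big).\end{aligned}$$
By (15) and (16),
$$\langle v\delta\rangle\preceq\Big(A+\frac m{4A\eta}\Big)\langle\sigma\rangle+\frac{B(1+\eta)}{4A}\mathcal E(g).$$
Choose $\eta=2\sqrt m/B$ and $A=B(1+\eta)/4$. The coefficient of $\mathcal E(g)$ is then one, and that of $\langle\sigma\rangle$ is at most $B/4+\sqrt m=m/(4\pi^2)+\sqrt m+1$. Substituting in (14) completes the proof. ∎

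*Proof of Theorem 2.* Denote the maximum in (8) by $\Xi$, and choose $\mu\in(1,2)$ with $\mu\beta\Xi<\lambda$. After discarding an initial time interval, we may assume that $\mu_k(t)\le\mu$ for all $k$ and $t$.

Fix a resource $e$ and define
$$a_k=\sum_{i\ni e}z_{i,k},\qquad v_e=\sum_{i\ni e}u_i,\qquad s_i^e=\sum_{j:\ e\in i\triangle j}\frac{\phi_{ij}(p)}\lambda,\qquad\sigma_e=\sum_iz_{i,m}(s_i^e)^2 .$$
Because the network is staged, $y_e=a_{l(e)}$. Moreover,
$$v_e=\sum_{i\not\ni e}z_{i,m}s_i^e-\sum_{i\ni e}z_{i,m}s_i^e,$$
so Cauchy–Schwarz gives $[v_e]_+^2\le(\mu-a_m)\sigma_e$ and $[v_e]_-^2\le a_m\sigma_e$.

If $L_e>0$, apply Proposition 1 to $a/\mu$, $v_e/\mu$, $\sigma_e/\mu$ and $c=c_e(\mu\,\cdot)/(\mu L_e)$. This yields
$$-\langle c_e(y_e)v_e\rangle\preceq\mu\,\bar\kappa_{l(e)}L_e\langle\sigma_e\rangle .$$
The same relation holds if $L_e=0$, because $\langle v_e\rangle$ is bounded.

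Now $P=-\sum_ec_e(y_e)v_e$, and
$$\sum_e\bar\kappa_{l(e)}L_e(s_i^e)^2\le s_i\sum_j\frac{\phi_{ij}(p)}\lambda\sum_{e\in i\triangle j}\bar\kappa_{l(e)}L_e\le\Xi s_i^2 .$$
Summing over $e$ and using (4), we obtain $\langle P\rangle\preceq(\mu\beta\Xi/\lambda)\langle P\rangle$. The coefficient is less than one, so $P$ is integrable and Lemma 1 applies. ∎

### C. Proof of Theorem 3

The upper bounds and $\kappa_{m,1}=0$ follow from Theorem 2. For the lower bounds, note that any instance without global convergence shows that the relevant constant is at least $\lambda/(\beta\Lambda)$.

Take $n\in\{2,3\}$ disjoint routes, with cost $c(y)=y$ on task $l$ and no other costs. Then $p=-z_l$, $\Lambda=2$, and the only rest point $z^*$ has all entries equal to $1/n$. Let $q$ be the vector obtained from $p$ by subtracting its mean.

*Two routes.* We use (1), for which $\beta=1$. If $z_m=z_m^*$ and $q$ is small, then $u=q/\lambda$. We set $K=1/\lambda$.

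*Three routes.* Fix $\eta\in[-1,1]$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, let
$$b_{ij}(p)=b_{ji}(p):=1+\eta\,\frac{(q_j-q_i)q_k}{\|q\|^2}.$$
For all $i\ne j$, use $\phi_{ij}(p)=\min\{b_{ij}(p)[p_j-p_i]_+,\lambda/2\}$, with $\phi_{ij}=0$ when $q=0$.

Since $\|q\|^2=\frac12(q_j-q_i)^2+\frac32q_k^2$, we have $|b_{ij}-1|\le1/\sqrt3$. The uncapped rates are positively homogeneous of degree one in $q$ and Lipschitz on the unit circle, hence Lipschitz. So this is a PC protocol with $\beta\le4$.

Suppose that $z_m=z_m^*$ and $q$ is small. By the identity $(q_j-q_i)^2=\frac12\|q\|^2-3q_iq_j$, for cyclic $(i,j,k)$ we have
$$f_{ij}-f_{ji}=\frac1{3\lambda}\Big(q_j-q_i+\frac\eta2q_k-\frac{3\eta\,q_1q_2q_3}{\|q\|^2}\Big).$$
The last term is the same for all three pairs and cancels from $u$. Hence
$$u_j=\frac1\lambda\Big(q_j+\frac\eta6(q_{j+1}-q_{j-1})\Big).$$
This linear map has the zero-sum eigenvector $q_j=\exp(2\pi\mathrm ij/3)$, with eigenvalue $K=(1+\mathrm i\eta\sqrt3/6)/\lambda$. Since $\arctan(\sqrt3/6)>1/4$, every $K\ne0$ with $|\arg K|\le1/4$ arises in this way, with $\lambda\ge1/|K|$.

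**Proposition 2.** *In either example, suppose that*
$$K=w^{l-m}-w^l\quad\text{for some } w \text{ with }\operatorname{Re}w>1.\tag{17}$$
*Then the initial states from which $\bar x$ converges to $\mathbb{NE}$ form a null set in $\mathbb X$.*

*Proof.* We work in the affine hull of $m\mathbb X$, where $z^*$ is an interior point of $m\mathbb X$. Near $z^*$, the vector field is a linear map $J(z-z^*)$ plus constant multiples of the products $(z_{i,m}-1/n)\phi_{ij}(p)$. Both factors are Lipschitz and vanish at $z^*$. So this remainder has Lipschitz constant $O(\varepsilon)$ on the closed ball of radius $\varepsilon$ around $z^*$.

Let $q$ be a zero-sum eigenvector for $K$. By (17), $(w^{-k}q)_{k=1}^m$ is an eigenvector of $J$ with eigenvalue $w-1$.

Choose $\alpha\in(0,\operatorname{Re}w-1)$ such that $\tilde J=J-\alpha I$ has no eigenvalue on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $Q$ such that $\tilde J^TQ+Q\tilde J$ is positive definite and $\xi^TQ\xi>0$ for some $\xi$. For small $\varepsilon$, the difference $\Delta$ of two solutions that remain in the ball satisfies
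$$\frac d{dt}\Delta^TQ\Delta\ge2\alpha\,\Delta^TQ\Delta .$$
Since $\Delta$ is bounded, $\Delta(0)^TQ\Delta(0)\le0$. Thus the closed set of states whose trajectories remain in the ball meets each line parallel to $\xi$ at most once. It is null by Fubini's theorem.

By Lemma 1(b), a trajectory along which $\bar x$ converges to $\mathbb{NE}$ lies in this set at some integer time. By Grönwall's inequality, each time-$t$ map has a Lipschitz inverse on its image. The initial states in question therefore lie in a countable union of null sets. ∎

*Proof of the lower bound in (i).* Take two routes, $l=\lfloor m/2\rfloor$ and $\lambda=m/\Gamma$, where $\Gamma>2\pi^2$ is fixed. The equation in (17) becomes
$$m(w^m-1)+\Gamma w^{m-l}=0 .$$
Substitute $w=\exp(2\pi\mathrm i/m+\nu/m^2)$. As $m\to\infty$, the left side converges to $\nu-\Gamma$, locally uniformly in $\nu\in\mathbb C$. By Hurwitz's theorem, it has zeros $\nu_m\to\Gamma$. For these zeros,
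$$\operatorname{Re}w=1+\frac{\Gamma-2\pi^2+o(1)}{m^2},$$
which exceeds one for large $m$. Proposition 2 then gives $\kappa_m\ge\kappa_{m,l}\ge m/(2\Gamma)$. Letting $\Gamma\downarrow2\pi^2$ proves (i). ∎

*Proof of the lower bound in (ii).* We use three routes. By Proposition 2, any $K\ne0$ that satisfies (17) and $|\arg K|\le1/4$ gives $\kappa_{m,l}\ge1/(8|K|)$. We make two choices of $w$.

First, let $b=\pi-1/8$ and $w=300^{1/l}\exp(\mathrm ib/l)$. The function $\log\sec$ is convex and vanishes at zero. So for $l\ge2$,
$$\sec^l(b/l)\le\sec^2(b/2)=1/\sin^2(1/16)<300,$$
and $\operatorname{Re}w>1$. Also, $K=300\exp(-\mathrm i/8)(1-w^{-m})$ with $|w^{-m}|\le1/300$. Hence $|\arg K|\le1/4$ and $0<|K|\le301$, so
$$\kappa_{m,l}\ge1/2408\qquad(2\le l\le m).\tag{18}$$

Second, suppose that $r:=r_l$ satisfies $r^2\ge400m$, and put $\varepsilon=100m/r^2\le1/4$. Let $r'=\min\{l,m-l\}$, so that $r\le r'\le m/2$. The least positive integer $k$ with $kr'/m\ge1/3$ satisfies $kr'/m\le2/3$. Therefore $k\le m/r$, and $\chi:=-\exp(-2\pi\mathrm ikl/m)$ has $\operatorname{Re}\chi\ge1/2$.

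Set $w=\exp((2\pi\mathrm ik+\varepsilon\chi)/m)$. Then $|\arg w|\le7k/m\le7/r$, so
$$\operatorname{Re}w\ge\Big(1+\frac{50}{r^2}\Big)\Big(1-\frac{25}{r^2}\Big)>1 .$$
Moreover,
$$K=w^l(w^{-m}-1)=\varepsilon\int_0^1\exp\big(\varepsilon\chi(l/m-s)\big)\,ds .$$
The integrand has argument at most $1/4$ in absolute value, and modulus at most $2$. Thus $|\arg K|\le1/4$ and $0<|K|\le2\varepsilon$, which gives
$$\kappa_{m,l}\ge\frac{r_l^2}{1600\,m}\qquad\text{if } r_l^2\ge400m.\tag{19}$$
Together, (18) and (19) prove (ii), for instance with $\gamma=10^{-6}$. ∎
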